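\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{notation}{Notation}
\newtheorem{assump}{Assumption}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title[An $O(n^{-3})$ adjoint method for convex optimal control]{An $O(n^{-3})$ Adjoint Method for Convex Optimal Control with Separated Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

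\begin{abstract}
We ask how many state and adjoint solves are needed for a finite-horizon deterministic control problem with affine dynamics, smooth convex costs and convex control constraints. After $n$ solves, mirror descent has error $O(1/n)$ and Nesterov's method has error $O(1/n^2)$. Suppose that the running cost separates into a state cost and a known convex control cost, and that a bound on the distance to a minimizer is given. We construct a deterministic method with error $O(\min\{1/n^2,m/n^3\})$, where $m$ is the number of inputs, uniformly in the state dimension. No deterministic method achieves a better order over all state dimensions and all continuous input matrices. A strongly convex regularizer of weight $\tau\le1$ gives a geometric rate, with $O((m/\tau)^{1/3})$ solves per digit in place of the $O(1/\tau)$ of mirror descent. The upper bounds come from a general theorem on convex minimization in Hilbert space: if the curvature is dominated by a fixed but unknown operator with eigenvalues $O(i^{-\gamma})$, then $n$ gradients give the optimal error $O(n^{-2-\gamma})$. The objective need not be quadratic or twice differentiable. We count oracle calls and assume that the auxiliary convex programs are solved exactly.
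\end{abstract}

\maketitle

\section{Introduction}

Numerical methods based on Pontryagin's maximum principle are built from one operation: given a control, integrate the state equation forward and the adjoint equation backward. We call this a \emph{sweep}. A sweep returns the cost and its gradient, and it is the expensive part of an iteration when the state has many components. It is therefore a basic question how many sweeps a control problem requires.

Feng and Lu \cite{FL} recently analyzed mirror descent, which uses one sweep per iteration, for the cost
\[
\int_0^T\bigl(f_t(x_t,u_t)+\tau h(u_t)\bigr)\dd t+g(x_T).
\]
Their convexity assumption makes the dynamics affine and the costs convex. They obtain the error $O(1/n)$ for $\tau=0$, and accuracy $\eps$ after $O(\tau^{-1}\log(1/\eps))$ sweeps for small $\tau>0$. Standard acceleration \cite{Nes,BT} improves $1/n$ to $1/n^2$ and $\tau^{-1}$ to $\tau^{-1/2}$. For a general smooth convex function on an infinite-dimensional Hilbert space, nothing better is possible \cite{NY}.

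In this paper we show that control problems admit a faster rate, and we determine its order. Suppose that the running cost is the sum of a state cost and a known convex control cost, as in all three examples of \cite{FL}. Let $m$ be the number of inputs, and let $R$ be a known bound on the $L^2$ distance from the initial control to an optimal one. For affine dynamics and smooth convex state costs, our method has error at most
\[
CR^2\min\Bigl\{\frac1{n^2},\frac{m}{n^3}\Bigr\}
\]
after $n$ sweeps, with $C$ independent of the state dimension. For a strongly convex regularizer and $0<\tau\le1$, it needs $O((m/\tau)^{1/3})$ sweeps per digit of accuracy (Theorem~\ref{thm:control}). Among deterministic methods, the first bound is optimal up to a constant and the second up to the logarithmic factor. Here the worst case is taken over all state dimensions and all input matrices continuous in time (Theorem~\ref{thm:lower}). If the input matrix is Lipschitz in time, the same method has error $O(m^2/n^4)$.

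The reason is that the map from control to state is Hilbert--Schmidt. The curvature of the cost is therefore dominated by one operator $K$ whose trace is $O(m)$. For quadratic problems without constraints, the conjugate gradient method profits from such a spectrum automatically. Our main result, Theorem~\ref{thm:spectral}, is that the same is possible for every convex function whose curvature is dominated by $K$, in the presence of constraints and without knowledge of $K$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $K$, the method reaches accuracy $\eps$ with
\[
\min_{k\ge0}\Bigl\{k+1+R\sqrt{\lambda_{k+1}/\eps}\Bigr\}
\]
gradients, up to a squared logarithm. For every compact $K$, this is optimal among deterministic methods up to that factor. The logarithms disappear when the eigenvalues obey a power law.

The difficulty is to make the two terms \emph{add}. A cutting-plane method handles $k$ stiff directions in about $k$ steps, and acceleration handles the others in $R\sqrt{\lambda_{k+1}/\eps}$ steps, but nesting one method inside the other multiplies their costs. We avoid this by taking the mirror step in a space of ellipsoids. The mirror map is a squared distance plus a log-determinant, and one estimate on it pays for both kinds of directions.

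All our bounds count sweeps. Between sweeps the method solves convex programs that involve no differential equation. We assume that these are solved exactly, and we do not bound their arithmetic cost. If the running cost does not separate, the error contains an additional term $\mu/n^2$, where $\mu$ bounds $\nabla^2_{uu}f$. We do not claim that this term, or the bound $m^2/n^4$, is optimal.

Section~\ref{sec:formulation} states the problem, and Section~\ref{sec:smooth} constructs the dominating operator. Section~\ref{sec:alg} introduces the mirror map and the algorithm, whose inner loop is analyzed in Section~\ref{sec:energy}. The rates are proved in Section~\ref{sec:rates} and the lower bounds in Section~\ref{sec:lower}.

\subsection*{Related work}

Sweep methods go back to the method of successive approximations \cite{CL} and to the conjugate gradient method for control \cite{LMW}. Mirror descent for stochastic control was analyzed in \cite{KSSZ}, with rates of the same type as those of \cite{FL}. Newton's method converges quadratically near a coercive minimizer \cite{FZ}. Our bounds are global and use neither second derivatives in the algorithm nor coercivity.

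For quadratic objectives, the effect of outlying eigenvalues on conjugate gradients is classical \cite{AL}. The closest results for other objectives are those of Liu, Zhao, Xu, Yue and Fang \cite{LZXYF} and of Jiang and Mokhtari \cite{JM}. The former exploit decay of the Hessian spectrum and obtain a cube-root dependence on the strong convexity parameter for quadratics of bounded trace. The latter improve on $1/n^2$ once $n$ is large compared with the dimension. Beyond quadratics, both assume a Lipschitz Hessian. Bubeck and Lee \cite{BL} combined acceleration with cutting-plane centers and retained the accelerated guarantee.

Guzm\'an \cite{Guz} asked whether $1/n^2$ can be improved when the feasible set and the smoothness are described by different $\ell_p$ norms. We recall 2026 preprints of Mart\'inez-Rubio, Guzm\'an and coauthors that address this question by combining level sets with stable choices of centers. We mention them from memory and do not use them. In that problem the geometry is given in advance. To our knowledge, the additive bound for an arbitrary unknown operator, and the resulting optimal rate for control, are new.

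Several ingredients are borrowed. The outer structure is that of level methods \cite{LNN}, in the accelerated form of Lan \cite{Lan}. The program that defines our mirror step has the form of the Gaussian margin machine \cite{CMP}. Its analysis adapts the volume argument for inscribed ellipsoids \cite{TKE,Kha}. Counting rank-one updates by a determinant is standard in online learning \cite{CCG}. The resisting oracle in Section~\ref{sec:lower} is that of \cite{NY,GN}.

\begin{notation}
We write $|\cdot|$ for Euclidean and spectral norms, and $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of a real Hilbert space $X$. For a positive operator $G$, we set $\|\xi\|_G^2=\ip{G\xi}{\xi}$. Also, $(w\otimes w)\xi=\ip w\xi w$. For a bounded self-adjoint $K\succeq0$,
\[
\lambda_i(K):=\sup_{\dim W=i}\ \min_{\xi\in W,\ \|\xi\|=1}\ip{K\xi}{\xi},
\]
with $\lambda_i(K)=0$ for $i>\dim X$. If $K$ is compact, these are its eigenvalues in decreasing order.
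\end{notation}

\section{Problem Formulation}\label{sec:formulation}

Let $X=L^2([0,T];\R^m)$ and $\cU=\{u\in X:u_t\in U\text{ a.e.}\}$. The state starts from a fixed $x_0\in\R^d$ and solves
\begin{equation}\label{eq:state}
\dot x_t=b_t(x_t,u_t):=A_tx_t+B_tu_t+a_t .
\end{equation}
We minimize $J^\tau=F+\Psi$ over $\cU$, where
\[
F(u):=\int_0^Tf_t(x_t,u_t)\dd t+g(x_T),\qquad
\Psi(u):=\int_0^T\bigl(q_t(u_t)+\tau h(u_t)\bigr)\dd t,\qquad\tau\ge0 .
\]
We set $\Psi=+\infty$ outside $\cU$.

\begin{assump}\label{asp:control}
There are constants $M,\sigma_h>0$ and $\mu\ge0$ such that the following hold.
\begin{enumerate}
\item The set $U\subset\R^m$ is nonempty, closed and convex.
\item The coefficients $A,B,a$ are continuous, and $|A_t|,|B_t|\le M$.
\item Each $f_t$ is $C^2$ in $(x,u)$, and $f$ and its gradient are continuous in $(t,x,u)$. On $\R^d\times U$,
\[
\nabla^2f_t\succeq0,\qquad|\nabla^2_{xx}f_t|\le M,\qquad|\nabla^2_{uu}f_t|\le\mu .
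\]
\item The function $g$ is convex, and $\nabla g$ is $M$-Lipschitz.
\item The functions $q$ and $h$ are continuous, and $q_t$ and $h-\frac{\sigma_h}2|\cdot|^2$ are convex on $U$.
\item A minimizer $u^*$ exists. We are given $u^0\in\cU$ and $R>0$ with $\|u^*-u^0\|\le R$.
\end{enumerate}
\end{assump}

We call the costs \emph{separated} if $f$ does not depend on $u$. In that case $\mu=0$.

With the Hamiltonian $\mathcal H_t(x,p,u)=p\cdot b_t(x,u)-f_t(x,u)$, the adjoint and the gradient are
\begin{equation}\label{eq:adjoint}
\dot p_t=-\nabla_x\mathcal H_t(x_t,p_t,u_t),\quad p_T=-\nabla g(x_T),\qquad
\nabla F(u)_t:=-\nabla_u\mathcal H_t(x_t,p_t,u_t).
\end{equation}
A sweep at $u\in\cU$ returns $F(u)$ and $\nabla F(u)$. Our method knows $\cU$ and $\Psi$, and it accesses $b$, $f$ and $g$ only through sweeps.

\begin{remark}
The rates of \cite{FL} require $\mathcal H_t$ to be concave in $(x,u)$ for every $p$. Taking $p=0$ shows that $f_t$ is convex, and letting $|p|\to\infty$ shows that $b_t$ is affine. For compact $U$ with nonempty interior, their problems thus satisfy Assumption~\ref{asp:control} with $q=0$ and $R=\sqrt T\operatorname{diam}U$. By density, continuous and measurable controls then give the same optimal value.
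\end{remark}

\section{Smoothness Relative to an Operator}\label{sec:smooth}

We replace the scalar smoothness constant by an operator. Write $\ell_u(v):=F(u)+\ip{\nabla F(u)}{v-u}$.

\begin{defn}\label{def:smooth}
Let $\cU$ be a closed convex subset of a Hilbert space $X$, and let $K\succeq0$ be bounded and self-adjoint. A function $F:\cU\to\R$ with gradient map $\nabla F:\cU\to X$ is \emph{convex and $K$-smooth} if, for all $u,v\in\cU$ and $\xi\in X$,
\begin{equation}\label{eq:coco}
F(v)\ge\ell_u(v),\qquad
\ip w\xi^2\le\ip w{v-u}\ip{K\xi}\xi,\quad\text{where }w=\nabla F(v)-\nabla F(u).
\end{equation}
\end{defn}

Exchanging $u$ and $v$ in the first inequality and taking $\xi=v-u$ in the second gives
\begin{equation}\label{eq:upper}
0\le F(v)-\ell_u(v)\le\ip w{v-u}\le\ip{K(v-u)}{v-u}.
\end{equation}
On the whole space, the usual quadratic upper bound implies \eqref{eq:coco}.

\begin{lemma}\label{lem:coco}
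If $0\le F(v)-\ell_u(v)\le\frac12\ip{K(v-u)}{v-u}$ for all $u,v\in X$, then $F$ is convex and $K$-smooth.
\end{lemma}

\begin{proof}
From $\ell_u(v-\xi)\le F(v-\xi)\le\ell_v(v-\xi)+\frac12\ip{K\xi}\xi$ we get
$\ip w\xi-\frac12\ip{K\xi}\xi\le F(v)-\ell_u(v)$.
Replace $(u,v,\xi)$ by $(v,u,-\xi)$ and add the two inequalities. This gives $2\ip w\xi-\ip{K\xi}\xi\le\ip w{v-u}$. Optimizing over multiples of $\xi$ proves \eqref{eq:coco}.
\end{proof}

We return to the control problem. For $\xi\in X$, let $y^\xi$ solve $\dot y=A_ty+B_t\xi_t$ with $y_0=0$. Define
\[
S\xi:=(y^\xi,y^\xi_T)\in L^2([0,T];\R^d)\times\R^d,\qquad K:=2MS^*S+2\mu I .
\]

\begin{lemma}[Operator smoothness]\label{lem:smooth}
Under Assumption~\ref{asp:control}, $F$ is convex and $K$-smooth on $\cU$.
\end{lemma}

The proof is given in Appendix~\ref{sec:app}.

\begin{lemma}[Decay of the spectrum]\label{lem:decay}
Under Assumption~\ref{asp:control}, there is $C=C(M,T)$ such that
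\begin{equation}\label{eq:decay}
\lambda_i(K)\le2\mu+C\min\{1,m/i\}^\gamma,\qquad i\ge1,
\end{equation}
with $\gamma=1$. If $t\mapsto B_t$ is $M$-Lipschitz, then \eqref{eq:decay} holds with $\gamma=2$.
\end{lemma}

\begin{proof}
\textit{Step 1: Continuous input matrix.}
We have $y_t^\xi=\int_0^tY(t,s)B_s\xi_s\dd s$, where the transition matrix satisfies $|Y(t,s)|\le e^{MT}$. The kernel has $m$ columns and spectral norm at most $Me^{MT}$, so its squared Frobenius norm is at most $mM^2e^{2MT}$. With $\Gamma=(1+T)TM^2e^{2MT}$, it follows that
\[
\lambda_1(S^*S)\le\Gamma,\qquad i\,\lambda_i(S^*S)\le\tr(S^*S)\le m\Gamma .
\]

\smallskip\noindent
\textit{Step 2: Lipschitz input matrix.}
Put $z_t=\int_0^t\xi_s\dd s$. Integration by parts gives
\[
y_t^\xi=B_tz_t+\int_0^t(A_sy^\xi_s-\dot B_sz_s)\dd s,
\]
so $|y_t^\xi|\le C(|z_t|+\|z\|)$ by Gr\"onwall's inequality. Fix $k\ge1$ and impose the $mk$ linear conditions $z_{jT/k}=0$ for $1\le j\le k$. Poincar\'e's inequality on each subinterval gives $\|z\|\le(T/k)\|\xi\|$, and hence $\|S\xi\|\le C\|\xi\|/k$. Therefore $\lambda_{mk+1}(S^*S)\le C/k^2$. For $i>m$, take $k=\lfloor(i-1)/m\rfloor\ge i/(2m)$. For $i\le m$, use Step~1.
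\end{proof}

The algorithm and its analysis use only the following properties.

\begin{assump}[General convex problem]\label{asp:abstract}
The function $F$ is convex and $K$-smooth on a closed convex subset $\cU$ of a Hilbert space $X$. The function $\Psi:X\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and infinite outside $\cU$. For a known $\nu\ge0$, the function $\Psi-\frac\nu2\|\cdot\|^2$ is convex. The sum $J=F+\Psi$ has a minimizer $u^*$, and we are given $u^0\in\cU$ and $R>0$ with $\|u^*-u^0\|\le R$.
\end{assump}

We write $J^*=J(u^*)$ and $\lambda_i=\lambda_i(K)$, and we continue to call an evaluation of $(F,\nabla F)$ a sweep. By Lemma~\ref{lem:smooth} and the lower semicontinuity of convex integral functionals, Assumption~\ref{asp:control} implies Assumption~\ref{asp:abstract} with $\nu=\tau\sigma_h$.

\section{The Ellipsoidal Mirror Step and the Algorithm}\label{sec:alg}

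\subsection{A mirror map on ellipsoids}

Fix an origin $o\in X$ and a length $\rho>0$. A \emph{cut} is a pair $(\zeta,z)\in X\times X$ with $\zeta\ne0$. It stands for the half-space $\{u:\ip\zeta u\le\ip\zeta z\}$.

\begin{defn}\label{def:center}
Let $\cC=\{(\zeta_i,z_i)\}$ be a finite list of cuts, and let $W$ be a finite-dimensional subspace containing every $\zeta_i$. For $z\in o+W$ and a positive definite operator $\Sigma$ on $W$, set
\[
E(z,\Sigma):=\rho^{-2}\|z-o\|^2+\tr(\rho^{-2}\Sigma-I)-\log\det(\rho^{-2}\Sigma).
\]
The \emph{potential} $\Phi(\cC)$ is the minimum of $E$ subject to
\begin{equation}\label{eq:inscribed}
\ip{\zeta_i}z+\|\zeta_i\|_\Sigma\le\ip{\zeta_i}{z_i}\qquad\text{for all }i,
\end{equation}
with $\Phi(\cC)=+\infty$ if no pair is feasible. The point $z$ of the minimizing pair is the \emph{center} of $\cC$. The empty list has potential $0$ and center $o$.
\end{defn}

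Condition \eqref{eq:inscribed} says that the ellipsoid with center $z$ and shape $\Sigma$ lies in all the half-spaces. The function $E$ is twice the relative entropy of the Gaussian law with mean $z$ and covariance $\Sigma$ with respect to the one with mean $o$ and covariance $\rho^2I$.

\begin{lemma}\label{lem:center}
If \eqref{eq:inscribed} is feasible, the minimizing pair exists and is unique. The potential and the center do not depend on $W$.
\end{lemma}

\begin{proof}
In the variables $(z,\Sigma^{1/2})$, the constraints are closed and convex, and $E$ is strictly convex with compact sublevel sets. This proves the first claim.

Let $V\subset W$ be the span of the $\zeta_i$. A feasible pair on $V$ extends to $W$, with the same value of $E$, by taking $\Sigma\oplus\rho^2I$. Conversely, given a feasible pair on $W$, project $z-o$ onto $V$ and compress $\Sigma$ to $V$. This preserves \eqref{eq:inscribed}. It does not increase $E$, because $\det\Sigma$ is at most the product of the determinants of its two diagonal blocks, and $\tr(Y-I)-\log\det Y\ge0$ for every $Y\succ0$. Thus the two minima agree, and by uniqueness so do the centers.
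\end{proof}

The next estimate is the key one. Its constant depends on neither the dimension nor $\rho$.

\begin{lemma}[Gain from a central cut]\label{lem:gain}
If $z$ is the center of $\cC$ and $\zeta\ne0$, then
\[
\Phi\bigl(\cC\cup\{(\zeta,z)\}\bigr)\ge\Phi(\cC)+2\log\tfrac98 .
\]
\end{lemma}

\begin{proof}
After a translation and a dilation, $o=0$ and $\rho=1$. Choose $W$ to contain $\zeta$ and every $\zeta_i$, and use orthonormal coordinates on $W$. Let $(z,\Sigma)$ be optimal for $\cC$, and let $(z',\Sigma')$ be any feasible pair for the longer list. By simultaneous diagonalization,
\[
\Sigma'=PP^\top,\qquad\Sigma=PD^2P^\top,\qquad D=\operatorname{diag}(d_j),\quad d_j>0 .
\]
Put $\bar z=(z+z')/2$, $e=(z-z')/2$ and $\bar E=\frac12\bigl(E(z,\Sigma)+E(z',\Sigma')\bigr)$. It suffices to find $\bar\Sigma$ such that $(\bar z,\bar\Sigma)$ is feasible for $\cC$ and
\begin{equation}\label{eq:competitor}
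E(\bar z,\bar\Sigma)\le\bar E-\log\tfrac98 .
\end{equation}
Indeed, optimality then gives $E(z,\Sigma)\le\bar E-\log\frac98$, which is the claim. We will use
\begin{equation}\label{eq:averages}
\|\bar z\|^2+\|e\|^2=\frac{\|z\|^2+\|z'\|^2}2,\qquad
\log\det(PDP^\top)=\frac{\log\det\Sigma+\log\det\Sigma'}2 .
\end{equation}

\smallskip\noindent
\textit{Case 1: Some $d_j\ge2$.}
Take $\bar\Sigma=\frac14P(I+D)^2P^\top$. The triangle inequality gives $\|\zeta_i\|_{\bar\Sigma}\le\frac12(\|\zeta_i\|_\Sigma+\|\zeta_i\|_{\Sigma'})$, so the pair is feasible. Also $\bar\Sigma\preceq\frac12(\Sigma+\Sigma')$, which bounds the trace. Finally,
\[
\log\det\bar\Sigma-\log\det(PDP^\top)=\sum_j\log\frac{(1+d_j)^2}{4d_j}\ge\log\frac98,
\]
because every term is nonnegative and one is at least $\log\frac98$. With \eqref{eq:averages}, this proves \eqref{eq:competitor}.

\smallskip\noindent
\textit{Case 2: All $d_j<2$.}
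Take $\bar\Sigma=PDP^\top+ee^\top$. Fix a cut of $\cC$ and write
\[
s=\ip{\zeta_i}{z_i-z}\ge\|DP^\top\zeta_i\|,\qquad s'=\ip{\zeta_i}{z_i-z'}\ge\|P^\top\zeta_i\| .
\]
By the Cauchy--Schwarz inequality,
\[
\|\zeta_i\|_{\bar\Sigma}^2\le ss'+\Bigl(\frac{s-s'}2\Bigr)^2=\Bigl(\frac{s+s'}2\Bigr)^2 .
\]
Since $(s+s')/2=\ip{\zeta_i}{z_i-\bar z}$, the pair is feasible. Next, $PDP^\top\preceq\frac12(\Sigma+\Sigma')$, so \eqref{eq:averages} gives
\[
\|\bar z\|^2+\tr\bar\Sigma\le\tfrac12\bigl(\|z\|^2+\tr\Sigma+\|z'\|^2+\tr\Sigma'\bigr).
\]
The new cut requires $\|P^\top\zeta\|\le2\ip\zeta e=2\ip{P^\top\zeta}{P^{-1}e}$. Hence $\|P^{-1}e\|\ge\frac12$, and
\[
\log\det\bar\Sigma-\log\det(PDP^\top)=\log\bigl(1+\|D^{-1/2}P^{-1}e\|^2\bigr)\ge\log\tfrac98 .
\]
This proves \eqref{eq:competitor} in the second case.
\end{proof}

\subsection{The algorithm}

The method keeps an interval that contains $J^*$ and tests its midpoint $c$. One test, called a \emph{trial}, is given in Algorithm~\ref{alg:trial}. Besides the cuts, a trial maintains a metric $G$ that records directions of large curvature. We denote by $\Pi^G_Q$ the projection onto a closed convex set $Q$ in the norm $\|\cdot\|_G$.

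\begin{algorithm}[H]
\caption{Trial at level $c$ with budget $N$}\label{alg:trial}
\begin{algorithmic}[1]
\STATE \textbf{Input:} control $v$, level $c$, width $\Delta>0$, origin $o$, radius $r>0$, integer $N\ge1$.
\STATE Set $\alpha=1/N$, $\rho=r/\sqrt N$, $G=\rho^{-2}I$ and $\cC=\emptyset$.
\LOOP
\STATE \textbf{Step 1 (Mirror step):} If $\Phi(\cC)>2N$, return \textsc{lower}. Otherwise let $z$ be the center of $\cC$.
\STATE \textbf{Step 2 (Admissibility):} Let $z'=\Pi^G_\cU z$. If $\|z-z'\|_G>1$, add the cut $(G(z-z'),z)$ and go to Step~1.
\STATE \textbf{Step 3 (Level set):} Sweep at $y=(1-\alpha)v+\alpha z'$, and set
\[
Q=\{u\in X:\ell_y(u)+\Psi(u)\le c\}.
\]
If $Q=\emptyset$, return \textsc{lower}. Otherwise let $z''=\Pi^G_Qz$. If $\|z-z''\|_G>1$, add the cut $(G(z-z''),z)$ and go to Step~1.
\STATE \textbf{Step 4 (Curvature):} Sweep at $v^+=(1-\alpha)v+\alpha z''$, and let $w=\nabla F(v^+)-\nabla F(y)$. If
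\[
\ip w{v^+-y}\le\alpha\Delta/16,
\]
make the \emph{descent step} $v\leftarrow v^+$. Otherwise make the \emph{metric update}
\[
G\leftarrow G+\hat w\otimes\hat w,\qquad\hat w=w/\|w\|_{G^{-1}} .
\]
\STATE After $N$ descent steps, return $v$. After $N$ metric updates, return \textsc{fail}.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Ellipsoidal mirror method}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $u^0\in\cU$, $R>0$, $\nu\ge0$.
\STATE Sweep at $u^0$. Let $v$ minimize $\ell_{u^0}+\Psi$ over $\{\|u-u^0\|\le R\}$, with minimum value $\underline J$.
\STATE Sweep at $v$. Set $\Delta=J(v)-\underline J$ and $N=1$.
\WHILE{$\Delta>0$}
\STATE Set $c=\underline J+\Delta/2$. Set $(o,r)=(v,\sqrt{2\Delta/\nu})$ if $\nu R^2>2\Delta$, and $(o,r)=(u^0,R)$ otherwise.
\STATE Run Algorithm~\ref{alg:trial} on a copy of $v$. As long as it returns \textsc{fail}, double $N$ and run it again.
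\STATE If it returns \textsc{lower}, set $\underline J\leftarrow c$. If it returns a control, replace $v$ by that control.
\STATE Set $\Delta\leftarrow3\Delta/4$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Since $Q\subset\cU$, every sweep is made at an admissible control. Neither algorithm uses $K$ or a smoothness constant.

\begin{remark}
Step~1 is a convex program on the span of the cut normals, of which there are at most $9N$ by Lemma~\ref{lem:trial} below. Its data are inner products of stored controls. The projections reduce to pointwise problems in time. For example, suppose that $\inf(\ell_y+\Psi)<c$, and let $(x,p)$ be the state and adjoint of $y$. With $\beta_i=\ip{\hat w_i}{z''-z}$ and a multiplier $\theta\ge0$, the optimality condition in Step~3 reads
\[
z''_t=\arg\max_{u\in U}\Bigl\{\Bigl(\theta\nabla_u\mathcal H_t(x_t,p_t,y_t)-\sum_i\beta_i\hat w_{i,t}\Bigr)\cdot u-\theta\bigl(q_t(u)+\tau h(u)\bigr)-\frac{|u-z_t|^2}{2\rho^2}\Bigr\}.
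\]
This is a proximal Hamiltonian step with at most $N$ scalar parameters.
\end{remark}

\section{Energy Dissipation and Termination}\label{sec:energy}

We first show that the answers of a trial are correct, whatever the operator $K$ is.

\begin{lemma}[Outcome of a trial]\label{lem:trial}
Under Assumption~\ref{asp:abstract}, suppose that $J(v)\le c+\Delta/2$ and $\|u^*-o\|\le r$. Then Algorithm~\ref{alg:trial} stops after at most $9N$ cuts and $13N$ sweeps. If it returns a control, that control has cost at most $c+\Delta/4$. If it returns \textsc{lower}, then $J^*>c$.
\end{lemma}

\begin{proof}
\textit{Step 1: Number of sweeps.}
Every cut passes through the current center. Since $18\log\frac98>2$, Lemma~\ref{lem:gain} shows that $9N$ cuts force $\Phi(\cC)>2N$. Hence at most $9N$ passes through the loop end with a cut or with $Q=\emptyset$, and each uses at most one sweep. At most $2N$ passes reach the curvature test, and each uses two sweeps.

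\smallskip\noindent
\textit{Step 2: Energy dissipation.}
Consider a descent step. By \eqref{eq:upper}, the convexity of $\ell_y+\Psi$, and $z''\in Q$,
\[
J(v^+)\le\ell_y(v^+)+\Psi(v^+)+\frac{\alpha\Delta}{16}\le(1-\alpha)J(v)+\alpha\Bigl(c+\frac\Delta{16}\Bigr).
\]
After $N$ such steps, the cost is at most
\[
c+\frac\Delta{16}+(1-\alpha)^N\frac{7\Delta}{16}\le c+\frac{1+7/e}{16}\Delta\le c+\frac\Delta4 .
\]

\smallskip\noindent
\textit{Step 3: The lower bound.}
Assume that $J^*\le c$. We show that the trial cannot return \textsc{lower}. Every set $Q$ contains $u^*$, since $\ell_y(u^*)+\Psi(u^*)\le J^*$. In particular, $Q$ is never empty.

Each cut $(\zeta,z)$ has $\zeta=G(z-\tilde z)$, where $\tilde z$ is the projection of $z$ onto a convex set containing $u^*$, and $\|z-\tilde z\|_G>1$. The projection inequality gives $\ip\zeta{u^*-\tilde z}\le0$. Since $\|\zeta\|_{G^{-1}}=\|z-\tilde z\|_G$, we obtain
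\begin{equation}\label{eq:margin}
\ip\zeta{u^*}\le\ip\zeta z-\|z-\tilde z\|_G^2\le\ip\zeta z-\|\zeta\|_{G^{-1}} .
\end{equation}
The metric only increases, so the outer inequality in \eqref{eq:margin} remains true for all later values of $G$.

Consider any moment of the trial, after $j\le N$ metric updates. Let $W$ be spanned by $u^*-o$, the cut normals and $\hat w_1,\dots,\hat w_j$. This space is invariant under $G$. By \eqref{eq:margin}, the pair $(u^*,G^{-1}|_W)$ satisfies \eqref{eq:inscribed}. Each metric update multiplies the determinant by $1+\|\hat w\|^2_{G^{-1}}=2$, so $\det(\rho^2G|_W)=2^j$. Since $\rho^{-2}G^{-1}\preceq I$, we conclude that
\[
\Phi(\cC)\le E(u^*,G^{-1}|_W)\le r^2/\rho^2+j\log2\le2N .\qedhere
\]
\end{proof}

The spectrum of $K$ enters only in ruling out the answer \textsc{fail}. For $s>0$, define
\begin{equation}\label{eq:N}
\cN(s):=\min\Bigl\{N\ge1:\ \frac1N\sum_{i=1}^N\log\Bigl(1+\frac{s\lambda_i}{N^2}\Bigr)\le\frac13\Bigr\}.
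\end{equation}
The average in \eqref{eq:N} is nonincreasing in $N$ and tends to zero. Thus the inequality holds for every $N\ge\cN(s)$. The function $\cN$ is nondecreasing.

\begin{lemma}[Number of metric updates]\label{lem:metric}
Under the hypotheses of Lemma~\ref{lem:trial}, a trial with $N\ge\cN(256r^2/\Delta)$ does not return \textsc{fail}.
\end{lemma}

\begin{proof}
Put $s=256r^2/\Delta$. At a metric update, the displacement $\delta=v^+-y=\alpha(z''-z')$ satisfies $\|\delta\|_G\le2\alpha$. Hence
\[
\alpha\Delta/16<\ip w\delta\le2\alpha\|w\|_{G^{-1}} .
\]
By \eqref{eq:coco}, for every $\xi\in X$,
\begin{equation}\label{eq:dominated}
\rho^2\ip{\hat w}\xi^2\le\rho^2\frac{\ip w\delta}{\|w\|^2_{G^{-1}}}\ip{K\xi}\xi
\le\frac{4\alpha^2\rho^2}{\ip w\delta}\ip{K\xi}\xi\le\frac s{4N^2}\ip{K\xi}\xi .
\end{equation}

Suppose that $N$ updates occur. Let $V$ be the span of $\hat w_1,\dots,\hat w_N$, let $K_V$ be the compression of $K$ to $V$, and set $\Lambda=I+sK_V/N^2$. Since $\dim V\le N$ and $\lambda_i(K_V)\le\lambda_i$, we have $\log\det\Lambda\le N/3$. By \eqref{eq:dominated}, $\rho^2\hat w_i\otimes\hat w_i\preceq\Lambda/4$ on $V$, so $\rho^2\ip{\Lambda^{-1}\hat w_i}{\hat w_i}\le\frac14$. Monotonicity and concavity of $\log\det$ now give
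\[
N\log2=\log\det\Bigl(I+\rho^2\sum_i\hat w_i\otimes\hat w_i\Bigr)
\le\log\det\Lambda+\rho^2\sum_i\ip{\Lambda^{-1}\hat w_i}{\hat w_i}\le\frac{7N}{12}.
\]
This is impossible, because $\log2>7/12$.
\end{proof}

\section{Convergence Rates}\label{sec:rates}

For $n\ge2$, let $u^n$ be the control $v$ held by Algorithm~\ref{alg:main} just before its $(n+1)$-st sweep, or its final control if it has stopped. Let $n(\eps)$ be the number of sweeps made until $\Delta\le\eps$.

\begin{theorem}[Spectral complexity]\label{thm:spectral}
Under Assumption~\ref{asp:abstract}, Algorithm~\ref{alg:main} maintains $J(v)-J^*\le\Delta$, and the following bounds hold for every $\eps>0$.
\begin{itemize}
\item[(i)] With an absolute constant $C$, for every integer $k\ge0$,
\[
n(\eps)\le C\Bigl((k+1)\log^2\Bigl(2+\frac{\lambda_1R^2}\eps\Bigr)+R\sqrt{\frac{\lambda_{k+1}}\eps}\Bigr).
\]
\item[(ii)] Suppose that $\lambda_i\le L_0+L_1i^{-\gamma}$ for all $i$, where $L_0,L_1\ge0$ and $\gamma>0$. Then, with $C_\gamma$ depending only on $\gamma$,
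\[
J(u^n)-J^*\le C_\gamma R^2\Bigl(\frac{L_0}{n^2}+\frac{L_1}{n^{2+\gamma}}\Bigr),\qquad n\ge2 .
\]
\item[(iii)] If the hypothesis of \textup{(ii)} holds and $\nu>0$, then
\[
n(\eps)\le C_\gamma\Bigl(1+\sqrt{\frac{L_0}\nu}+\Bigl(\frac{L_1}\nu\Bigr)^{\frac1{2+\gamma}}\Bigr)\log\Bigl(2+\frac{\nu R^2}\eps\Bigr).
\]
\end{itemize}
\end{theorem}

Thus a single run satisfies these bounds for every operator that dominates the curvature of $F$. The case $L_1=0$ recovers Nesterov's rates.

\begin{proof}
\textit{Step 1: The invariant.}
Call one pass through the outer loop a \emph{stage}. We claim that, at the start of each stage,
\[
\underline J\le J^*\le J(v)\le\underline J+\Delta .
\]
This holds initially, since $u^*$ lies in the ball of radius $R$ about $u^0$. Moreover, \eqref{eq:upper} shows that the initial width satisfies $\Delta_0\le\lambda_1R^2$.

Suppose that the claim holds at some stage. Strong convexity gives $\frac\nu2\|v-u^*\|^2\le J(v)-J^*\le\Delta$, so $\|u^*-o\|\le r$ for either choice of $(o,r)$. Lemma~\ref{lem:trial} therefore applies. After either answer, $\underline J\le J^*$ and $J(v)\le\underline J+3\Delta/4$, which proves the claim.

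\smallskip\noindent
\textit{Step 2: The cost of a stage.}
Stage $j$ has width $\Delta_j=(3/4)^j\Delta_0$. The numbers
\[
s_j:=256r^2/\Delta_j=256\min\{R^2/\Delta_j,\,2/\nu\}
\]
are nondecreasing, with the convention $2/0=\infty$. By Lemma~\ref{lem:metric}, the budget is doubled in stage $j$ only when $N<\cN(s_j)$. Hence $N\le2\cN(s_j)$ throughout that stage, and the budgets of its trials sum to at most $4\cN(s_j)$. By Lemma~\ref{lem:trial},
\begin{equation}\label{eq:total}
n(\eps)\le2+52\sum_{j:\,\Delta_j>\eps}\cN(s_j).
\end{equation}

\smallskip\noindent
\textit{Step 3: Proof of \textup{(i)}.}
The sum in \eqref{eq:N} is at most $k\log(1+s\lambda_1)+s\lambda_{k+1}/N$. Hence
\[
\cN(s)\le1+6k\log(1+s\lambda_1)+\sqrt{6s\lambda_{k+1}} .
\]
Insert this into \eqref{eq:total}, using $s_j\le256R^2/\Delta_j$. Both the number of terms and each $\log(1+s_j\lambda_1)$ are at most $C\log(2+\lambda_1R^2/\eps)$. The square roots are bounded by a geometric series with sum at most $CR\sqrt{\lambda_{k+1}/\eps}$.

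\smallskip\noindent
\textit{Step 4: Proof of \textup{(ii)}.}
By dominated convergence, there is $\eta_\gamma>0$ with $\int_0^1\log(1+\eta_\gamma t^{-\gamma})\dd t\le\frac16$. If $N^2\ge6L_0s$ and $N^{2+\gamma}\ge L_1s/\eta_\gamma$, then
\[
\frac1N\sum_{i=1}^N\log\Bigl(1+\frac{s\lambda_i}{N^2}\Bigr)\le\frac16+\frac1N\sum_{i=1}^N\log\bigl(1+\eta_\gamma(i/N)^{-\gamma}\bigr)\le\frac13 .
\]
Therefore
\begin{equation}\label{eq:power}
\cN(s)\le C_\gamma\bigl(1+\sqrt{L_0s}+(L_1s)^{1/(2+\gamma)}\bigr).
\end{equation}
Apply this with $s=256R^2/\Delta_j\ge s_j$. Since $\Delta_j\le(L_0+L_1)R^2$, the term $1$ is absorbed by the other two. Summing the geometric series in \eqref{eq:total} gives
\begin{equation}\label{eq:count}
n(\eps)\le2+C_\gamma\bigl(\sqrt{L_0R^2/\eps}+(L_1R^2/\eps)^{1/(2+\gamma)}\bigr).
\end{equation}
For $n\ge4$, let $\eps$ be a sufficiently large multiple of $R^2(L_0n^{-2}+L_1n^{-2-\gamma})$. Then $n(\eps)\le2+n/2\le n$, which proves (ii). If $n\in\{2,3\}$ or $L_0=L_1=0$, the bound on $\Delta_0$ suffices.

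\smallskip\noindent
\textit{Step 5: Proof of \textup{(iii)}.}
The stages with $\Delta_j>\nu R^2$ are counted by \eqref{eq:count} with $\nu R^2$ in place of $\eps$. There are at most $C\log(2+\nu R^2/\eps)$ further stages with $\Delta_j>\eps$. Each uses at most $52\,\cN(512/\nu)$ sweeps, and \eqref{eq:power} completes the proof.
\end{proof}

\begin{theorem}[Rates for optimal control]\label{thm:control}
Let Assumption~\ref{asp:control} hold. Take $\gamma=1$ in general, or $\gamma=2$ if $t\mapsto B_t$ is $M$-Lipschitz. There is a constant $C$, depending only on $M$ and $T$, such that Algorithm~\ref{alg:main} with $\nu=\tau\sigma_h$ has the following properties.
\begin{itemize}
\item[(i)] For every $\tau\ge0$ and $n\ge2$,
\[
J^\tau(u^n)-J^\tau(u^*)\le\frac{CR^2}{n^2}\Bigl(\mu+\min\Bigl\{1,\frac mn\Bigr\}^\gamma\Bigr).
\]
\item[(ii)] For $\tau>0$, the number of sweeps needed to certify an error of at most $\eps$ is bounded by
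\[
C\Bigl(1+\sqrt{\frac\mu\nu}+\min\Bigl\{\frac1{\sqrt\nu},\Bigl(\frac{m^\gamma}\nu\Bigr)^{\frac1{2+\gamma}}\Bigr\}\Bigr)\log\Bigl(2+\frac{\nu R^2}\eps\Bigr).
\]
\end{itemize}
\end{theorem}

For separated costs, the error is thus $O(m/n^3)$, and it is $O(m^2/n^4)$ for time-invariant dynamics. No regularity or switching structure of the optimal control is required.

\begin{proof}
By Lemma~\ref{lem:decay}, the hypothesis of Theorem~\ref{thm:spectral}(ii) holds with $(L_0,L_1)=(2\mu,Cm^\gamma)$ and also with $(L_0,L_1)=(2\mu+C,0)$. Apply parts (ii) and (iii) of that theorem with both choices, and take the smaller bound.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds rest on the resisting oracle of \cite{NY,GN}. We include its proof because we need the minimizer to be a vertex of a cube. This is what makes it reachable by a bounded control.

\begin{lemma}[Resisting oracle]\label{lem:resist}
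Let $d\ge1$ and $a>0$. Consider a deterministic rule that chooses $y_1,\dots,y_d\in\R^d$, each from the values and gradients of $g$ at the earlier points. There is a convex $g$ with $1$-Lipschitz gradient and a minimizer $x^*\in\{-a,a\}^d$ such that
\[
g(y_d)-g(x^*)\ge\frac{a^2}{32d}.
\]
\end{lemma}

\begin{proof}
Put $\delta=a/(2d)$, $\eta=\delta/4$ and $\varphi_0\equiv-a$. Given $y_i$, let $\pi(i)$ be a previously unused coordinate at which $|y_i^{\pi(i)}|$ is largest. Choose $s_i\in\{-1,1\}$ with $s_iy_i^{\pi(i)}\ge0$, and define
\[
\varphi_i(x)=\max\{\varphi_{i-1}(x),\,s_ix^{\pi(i)}-i\delta\},\qquad
g_i(x)=\min_z\bigl\{\eta\varphi_i(z)+\tfrac12|x-z|^2\bigr\}.
\]
Answer the $i$-th query using $g_i$, and set $g=g_d$. As a Moreau envelope, $g$ is convex with $1$-Lipschitz gradient. Since $\varphi_i$ is $1$-Lipschitz, the minimum defining $g_i(x)$ is attained within distance $\eta$ of $x$.

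If $|z-y_i|\le\delta/2$ and $j>i$, then
\[
s_jz^{\pi(j)}-j\delta\le|y_i^{\pi(i)}|+\delta/2-(i+1)\delta\le s_iz^{\pi(i)}-i\delta .
\]
Thus $\varphi_d=\varphi_i$ on this ball, and $g=g_i$ within distance $\delta/4$ of $y_i$. All the answers are therefore consistent with $g$.

Let $x^*$ have $\pi(i)$-th coordinate $-as_i$. Then $\varphi_d(x^*)=-a=\min\varphi_d$, so $g(x^*)=-\eta a=\min g$. On the other hand, $\varphi_d(y_d)\ge-d\delta=-a/2$, so $g(y_d)\ge-\eta a/2-\eta^2/2$. The difference is at least $\eta a/4=a^2/(32d)$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge0$.
\begin{itemize}
\item[(i)] Let $K\succeq0$ be compact, $R>0$, $\cU=X$, $\Psi=0$ and $u^0=0$. For every deterministic method that makes $n$ sweeps, even one that knows $K$, there is a function $F$ satisfying Assumption~\ref{asp:abstract} for which its output $\hat u$ has
\[
F(\hat u)-\min F\ge\frac{\lambda_{n+1}R^2}{32(n+1)^2}.
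\]
\item[(ii)] Let $m\ge1$ and $\tau\ge0$. Take $T=1$, $U$ the unit ball of $\R^m$, $f=q=0$, $h=\frac12|\cdot|^2$ and $u^0=0$. There are dynamics in dimension $d=n+1$ with the following property. Consider any deterministic method that knows all the data except $g$, evaluates $(g,\nabla g)$ at $n$ points, and outputs $\hat u\in\cU$. Then there is a terminal cost $g$ such that Assumption~\ref{asp:control} holds with $M=R=1$ and $\mu=0$, and
\[
J^\tau(\hat u)-\min J^\tau\ge\frac{\min\{m,n+1\}}{512(n+1)^3}-\frac\tau2 .
\]
\end{itemize}
\end{theorem}

A sweep uses one evaluation of $(g,\nabla g)$, so (ii) applies to every deterministic method that makes $n$ sweeps.

\begin{proof}
Put $d=n+1$. In both parts, the output of the method supplies the last point $y_d$ of Lemma~\ref{lem:resist}.

\smallskip\noindent
\textit{Step 1: Proof of \textup{(i)}.}
We may assume that $\lambda_d>0$. Let $e_1,\dots,e_d$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_d$. Apply Lemma~\ref{lem:resist} with $a=R/\sqrt d$ to functions of the form
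\[
F(u)=\lambda_d\,g\bigl(\ip u{e_1},\dots,\ip u{e_d}\bigr).
\]
Since $\lambda_d\sum_{i\le d}e_i\otimes e_i\preceq K$, Lemma~\ref{lem:coco} shows that $F$ is convex and $K$-smooth. It has a minimizer of norm $R$, and the error is at least $\lambda_da^2/(32d)$.

\smallskip\noindent
\textit{Step 2: Proof of \textup{(ii)}.}
Let $m'=\min\{m,d\}$ and $k=\lceil d/m'\rceil\le2d/m'$. Label the state coordinates by $d$ distinct pairs $(j,l)$ with $1\le j\le k$ and $1\le l\le m'$. Let $\chi_j(t)=|\sin(\pi kt)|$ on $[(j-1)/k,j/k]$, and $\chi_j=0$ elsewhere. Consider
\[
\dot x_t^{(j,l)}=\chi_j(t)u_t^l,\qquad x_0=0 .
\]
The input matrix is continuous and $|B_t|\le1$. An optimal control exists by weak compactness of $\cU$.

Apply Lemma~\ref{lem:resist} with $a=1/(2k\sqrt{m'})$, and let $s_{jl}$ be the signs of the coordinates of $x^*$. Set $s_{jl}=0$ for all other pairs. The continuous control
\[
u_t^l=\frac1{\sqrt{m'}}\sum_js_{jl}\chi_j(t)
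\]
takes values in $U$. It steers the state to $x^*$, because $\int_0^1\chi_j^2\dd t=1/(2k)$. Hence $\min J^\tau\le g(x^*)+\tau/2$. Also $J^\tau(\hat u)\ge g(y_d)$, where $y_d$ is the terminal state of $\hat u$. Finally,
\[
\frac{a^2}{32d}=\frac1{128k^2m'd}\ge\frac{m'}{512d^3}.\qedhere
\]
\end{proof}

We close by comparing the bounds. Suppose that a deterministic method guarantees error $\eps$ with $n$ sweeps on the class in part (i). Then $R\sqrt{\lambda_{n+1}/\eps}\le\sqrt{32}\,(n+1)$. By Theorem~\ref{thm:spectral}(i) with $k=n$, Algorithm~\ref{alg:main} needs at most $C(n+1)\log^2(2+\lambda_1R^2/\eps)$ sweeps. Taking $\lambda_i=i^{-\gamma}$ in part (i) shows that the rate $n^{-2-\gamma}$ is optimal up to a constant.

For control problems, consider the class with separated costs, $M=T=R=\sigma_h=1$, $m$ inputs and arbitrary state dimension. For $\tau+\eps\le1$, set
\[
P=\min\Bigl\{\Bigl(\frac1{\tau+\eps}\Bigr)^{1/2},\Bigl(\frac m{\tau+\eps}\Bigr)^{1/3}\Bigr\}.
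\]
The least number of sweeps with which a deterministic method can guarantee error $\eps$ on this class lies between $cP-1$ and $CP\log(2+\tau/\eps)$, with absolute constants $c,C>0$. The lower bound is Theorem~\ref{thm:lower}(ii). The upper bound is Theorem~\ref{thm:control}(i) for $\tau\le\eps$ and Theorem~\ref{thm:control}(ii) for $\tau>\eps$. In particular, for $\tau=0$ the optimal worst-case error after $n$ sweeps has order exactly $\min\{n^{-2},mn^{-3}\}$.

\appendix

\section{Proof of Operator Smoothness}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal part. Hence, on $\R^d\times U$,
\begin{equation}\label{eq:block}
0\preceq\nabla^2f_t\preceq\operatorname{diag}(2MI,2\mu I).
\end{equation}
In particular, $F(u)$ is finite and $\nabla F(u)\in X$ for every $u\in\cU$.

\smallskip\noindent
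\textit{Step 1: First variation.}
Let $(x,p)$ be the state and adjoint of $u$. By \eqref{eq:adjoint},
\[
\frac{\mathrm d}{\mathrm dt}(p_t\cdot y_t^\xi)=\nabla_xf_t(x_t,u_t)\cdot y_t^\xi+B_t^\top p_t\cdot\xi_t .
\]
Integrating, and using $\nabla F(u)=\nabla_uf-B^\top p$, gives
\begin{equation}\label{eq:variation}
\ip{\nabla F(u)}\xi=\int_0^T\nabla f_t(x_t,u_t)\cdot(y_t^\xi,\xi_t)\dd t+\nabla g(x_T)\cdot y_T^\xi,\qquad\xi\in X .
\end{equation}
Let $v\in\cU$ have state $x'$, and put $\delta=v-u$. The dynamics are affine, so $x'-x=y^\delta$. The convexity of $f_t$ and $g$, together with \eqref{eq:variation}, gives $F(v)\ge\ell_u(v)$.

\smallskip\noindent
\textit{Step 2: The gradient difference.}
Set $\omega_t=\nabla f_t(x'_t,v_t)-\nabla f_t(x_t,u_t)$ and $\bar\omega=\nabla g(x_T')-\nabla g(x_T)$. Then $\omega_t=H_t(y_t^\delta,\delta_t)$, where the averaged Hessian $H_t$ satisfies \eqref{eq:block}. The Cauchy--Schwarz inequality for $H_t$ gives
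\[
\bigl(\omega_t\cdot(y_t^\xi,\xi_t)\bigr)^2\le\bigl(\omega_t\cdot(y_t^\delta,\delta_t)\bigr)\bigl(2M|y_t^\xi|^2+2\mu|\xi_t|^2\bigr).
\]
Lemma~\ref{lem:coco}, applied to $g$ with the operator $MI$, gives
\[
(\bar\omega\cdot y_T^\xi)^2\le(\bar\omega\cdot y_T^\delta)\,M|y_T^\xi|^2 .
\]
Let $w=\nabla F(v)-\nabla F(u)$. Using \eqref{eq:variation} at $u$ and at $v$, and the Cauchy--Schwarz inequality once more, we obtain
\[
\ip w\xi^2\le\ip w\delta\Bigl(2M\int_0^T|y_t^\xi|^2\dd t+M|y_T^\xi|^2+2\mu\|\xi\|^2\Bigr)\le\ip w\delta\ip{K\xi}\xi .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} O.~Axelsson and G.~Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, \emph{Numer. Math.} 48 (1986), 499--523.

\bibitem{BT} A.~Beck and M.~Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.

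\bibitem{BL} S.~Bubeck and Y.~T. Lee, Black-box optimization with a politician, \emph{Proc. ICML}, 2016.

\bibitem{CCG} N.~Cesa-Bianchi, A.~Conconi and C.~Gentile, A second-order perceptron algorithm, \emph{SIAM J. Comput.} 34 (2005), 640--668.

\bibitem{CL} F.~L. Chernousko and A.~A. Lyubushin, Method of successive approximations for solution of optimal control problems, \emph{Optimal Control Appl. Methods} 3 (1982), 101--114.

\bibitem{CMP} K.~Crammer, M.~Mohri and F.~Pereira, Gaussian margin machines, \emph{Proc. AISTATS}, 2009.

\bibitem{FL} Ye Feng and Jianfeng Lu, Mirror descent for deterministic optimal control, arXiv:2605.02653, 2026.

\bibitem{FZ} Yushu Feng and Haisen Zhang, Convergence analysis of Newton methods for nonlinear optimal control problems, arXiv:2609.30117, 2026.

\bibitem{Guz} C.~Guzm\'an, Open problem: The oracle complexity of smooth convex optimization in nonstandard settings, \emph{Proc. COLT}, 2015.

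\bibitem{GN} C.~Guzm\'an and A.~Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, \emph{J. Complexity} 31 (2015), 1--14.

\bibitem{JM} R.~Jiang and A.~Mokhtari, Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization, \emph{Proc. NeurIPS}, 2023.

\bibitem{KSSZ} B.~Kerimkulov, D.~\v{S}i\v{s}ka, \L.~Szpruch and Y.~Zhang, Mirror descent for stochastic control problems with measure-valued controls, \emph{Stochastic Process. Appl.} (2025), 104765.

\bibitem{Kha} L.~G. Khachiyan, An inequality for the volume of inscribed ellipsoids, \emph{Discrete Comput. Geom.} 5 (1990), 219--222.

\bibitem{Lan} G.~Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, \emph{Math. Program.} 149 (2015), 1--45.

\bibitem{LMW} L.~S. Lasdon, S.~K. Mitter and A.~D. Waren, The conjugate gradient method for optimal control problems, \emph{IEEE Trans. Automat. Control} 12 (1967), 132--138.

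\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii and Y.~Nesterov, New variants of bundle methods, \emph{Math. Program.} 69 (1995), 111--147.

\bibitem{LZXYF} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, arXiv:2312.03218, 2023.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nes} Y.~Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, \emph{Soviet Math. Dokl.} 27 (1983), 372--376.

\bibitem{TKE} S.~P. Tarasov, L.~G. Khachiyan and I.~I. Erlikh, The method of inscribed ellipsoids, \emph{Soviet Math. Dokl.} 37 (1988), 226--230.

\end{thebibliography}

\end{document}
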